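\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{geometry,amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\MTE}{MTE}
\DeclareMathOperator{\LIV}{LIV}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Marginal Treatment Effect Curves\\ without Imbens-Angrist Monotonicity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
What does the local instrumental variable curve measure when Imbens-Angrist
monotonicity fails? I give a necessary and sufficient condition for it to
remain, exactly, the marginal treatment effect (MTE) curve of some ranking of
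the agents. If the curve is increasing or decreasing, monotonicity is needed
only against the two extreme instrument values, and the ranking can be taken to
be a noisy ranking by treatment propensity. If violations occur only between
nearby instrument values, the curve is exact away from its turning points and
ends, for a ranking that reproduces every complier's treatment choices except
near her own margin.
\end{abstract}

\section{Introduction}

The marginal treatment effect (MTE) curve shows how the effect of a treatment
varies with resistance to it. It is recovered by local instrumental variables
(LIV), the derivative of the mean outcome with respect to the propensity score
\citep{hv1999,hv2005}. The argument requires that all instrument values rank
agents in the same way, which is equivalent to \citet{ia1994} monotonicity
\citep{vytlacil2002}. Judges, the leading source of many-valued instruments,
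often do not rank cases in the same way \citep{sigstad2026}.

\citet{sigstad2024} shows that several averages of the LIV curve survive such
violations. The local average treatment effect (LATE) needs monotonicity only
between the most lenient and the strictest judge. The local effects on the
treated and on the untreated need it only for pairs that include the most
lenient or the strictest judge, respectively. He concludes, however, that the
curve itself loses its meaning. The reason is natural. A point on the curve
compares two almost equally strict judges, such judges often disagree in both
directions, and the comparison then weights some agents negatively.

In this paper, I show that the whole curve can survive. I ask whether the agents
can be ranked so that, at every rank $u$, their true average treatment effect is
$\LIV(u)$. Theorem \ref{thm:level} gives the necessary and sufficient condition.
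It restricts only the extreme judges and the judges at which the curve crosses a
common level. An increasing or decreasing curve crosses each level once, so for
such a curve Sigstad's conditions suffice, and all other judges may disagree
arbitrarily. Theorem \ref{thm:main} shows that the ranking can then be taken to
be a ranking by the weighted share of judges who would treat the agent, perturbed
by pure noise. The heterogeneity that the curve displays is therefore real, and
it has the displayed direction. The shape requirement concerns an identified
function, and the linear and normal specifications used in practice already
impose it.

Next, I ask whether the agents at rank $u$ are really on the margin at $u$.
Suppose that monotonicity fails only between judges whose stringencies differ by
less than $\delta$. Theorem \ref{thm:local} gives a ranking that predicts each
complier's treatment correctly for all judges whose stringency is more than about
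$7\delta$ from her rank. Away from the turning points and ends of the curve, the
MTE curve of this ranking equals LIV with no error. I also characterize what can
be learned from a curve of any shape, and I show that a well-specified monotone
extrapolation needs no assumption on response types at all.

Earlier relaxations of monotonicity mostly concern a single estimand.
\citet{small2017} and \citet{fll2023} give conditions under which it weights
agents positively. \citet{dc2017}, closest in spirit, shows that a Wald estimand
is the effect for a subgroup of compliers if the defiers can be matched with
compliers who have the same average effect. Here no assumption links effects to
response types, his condition may fail, and all the Wald estimands along the curve
must be represented at once by disjoint, ordered groups. \citet{klein2010}
approximates the bias of LIV for a given structural index under small violations.
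\citet{cgy2022} and \citet{uz2025} replace the selection model by richer ones.
\citet{kitagawa2021} and \citet{kmr2026} show that monotonicity often does not
tighten bounds on average or policy effects. To my knowledge, no exact
interpretation of the LIV curve has been available that allows negative weights
and leaves treatment effects unrestricted.

\section{MTE Curves and Monotonicity}

I use the setting of \citet{sigstad2024}. An agent has integrable potential
outcomes $Y(0)$ and $Y(1)$, a treatment effect $\beta\equiv Y(1)-Y(0)$, and a
response type $S$, where $S(z)\in\{0,1\}$ is her treatment at instrument value
$z$. We observe $Z$, $D=S(Z)$, and $Y=Y(D)$.

\begin{assumption}
(Valid instrument). $Z$ is independent of $(Y(0),Y(1),S)$.
\end{assumption}
\begin{assumption}
(Labeling). $\E[S(z)]=z$ for every instrument value $z$.
\end{assumption}

Until Proposition \ref{prop:cont}, the instrument takes finitely many values
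$0<z_0<\dots<z_J<1$. Let $I_j\equiv(z_{j-1},z_j]$ and
$\Delta_j\equiv z_j-z_{j-1}$. Define
\[
f(z_j)\equiv\E[Y\mid Z=z_j]=\E[Y(0)+\beta S(z_j)]
\]
and interpolate $f$ linearly. The LIV curve is $\LIV\equiv f'$. On $I_j$ it
equals the Wald estimand $\ell_j\equiv(f(z_j)-f(z_{j-1}))/\Delta_j$. The
\emph{compliers} are the event $C\equiv\{S(z_0)=0,S(z_J)=1\}$.

Imbens-Angrist monotonicity allows only the response types that are nondecreasing
in $z$. A weaker assumption is a larger set $\mathcal{S}$ of allowed types. Given
$\mathcal{S}$ and $f$, let $\mathcal{G}$ be the set of distributions of
$(Y(0),Y(1),S)$ that have $S\in\mathcal{S}$, satisfy Assumption 2, and generate
$f$.

Without monotonicity, the model does not supply a resistance to treatment. I
consider three increasingly demanding substitutes. For a distribution $w$ over
instrument values, the \emph{treatment propensity} of type $s$ is
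$\pi_w(s)\equiv\sum_jw_js(z_j)$.

\begin{defn}
An \emph{index} is a random variable $U=h(S,\xi)$ that is uniform on $[0,1]$,
where $\xi$ is uniform and independent of $(Y(0),Y(1),S,Z)$. It is a
\emph{resistance index} if $h(s,\xi)\leq h(s',\xi)$ whenever $s(z)\geq s'(z)$ for
all $z$. It is a \emph{propensity index} if, for some $w$ with full support,
$h(s,\xi)$ is a nonincreasing function of $\pi_w(s)$ for each $\xi$. The
\emph{MTE curve} of $U$ is $\MTE_U(u)\equiv\E[\beta\mid U=u]$.
\end{defn}

Every propensity index is a resistance index. Under Imbens-Angrist monotonicity,
the usual resistance is a propensity index for any $w$ with full support. I write
$\MTE_U=\LIV$ for equality almost everywhere on $(z_0,z_J]$.

\subsection{When LIV Is an MTE Curve}

For a level $\lambda$, count the net switches into treatment on the parts of the
curve above and below that level:
\[
N^+_\lambda(s)\equiv\sum_{j:\,\ell_j>\lambda}\bigl(s(z_j)-s(z_{j-1})\bigr),\qquad
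N^-_\lambda(s)\equiv\sum_{j:\,\ell_j\leq\lambda}\bigl(s(z_j)-s(z_{j-1})\bigr).
\]

\begin{thm}\label{thm:level}
(The exact condition). Let $\mathcal{S}$ contain the nondecreasing types. For all
$g\in\mathcal{G}$ there is an index with $\MTE_U=\LIV$ if and only if
$N^+_\lambda(s)\geq0$ and $N^-_\lambda(s)\geq0$ for all $s\in\mathcal{S}$ and
$\lambda\in\mathbb{R}$.
\end{thm}

The sums telescope, so they involve only $z_0$, $z_J$, and the points where the
curve crosses $\lambda$. For a flat curve, the condition is $s(z_J)\geq s(z_0)$,
which is Sigstad's condition for LATE. For a strictly monotone curve, it is
\begin{equation}\label{eq:ends}
s(z_0)\leq s(z)\leq s(z_J)\quad\text{for all }s\in\mathcal{S}\text{ and all }z.
\end{equation}
These are his conditions for the effects on the treated and the untreated. The
assumptions that justify those two averages thus justify the entire curve.

The shape matters. Let the instrument values be $0.2$, $0.4$, $0.5$, and $0.7$,
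and let \eqref{eq:ends} hold. Suppose that compliers of mass $0.2$ have effect one
and the rest have effect zero. If $z_1$ treats none of the first group and $z_2$
treats all of it, then $(\ell_1,\ell_2,\ell_3)=(0,2,0)$. The peak is twice as high
as any complier's effect.

\subsection{Ranking Agents by Treatment Propensity}

An arbitrary index says nothing about selection into treatment. For monotone
curves, it costs nothing to require a propensity index. Call an instrument value
an \emph{anchor} if monotonicity holds for every pair that includes it. Condition
\eqref{eq:ends} says that $z_0$ and $z_J$ are anchors.

\begin{thm}\label{thm:main}
(Representation). Let $\mathcal{A}$ be a set of instrument values containing $z_0$
and $z_J$, and let $\mathcal{S}$ consist of all types consistent with these values
being anchors. The following are equivalent.
\begin{description}
\item[i)] $\LIV$ is monotone between any two consecutive elements of $\mathcal{A}$.
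\item[ii)] For all $g\in\mathcal{G}$ there is an index with $\MTE_U=\LIV$.
\item[iii)] For all $g\in\mathcal{G}$ there is a propensity index with
$\MTE_U=\LIV$ and $S(a)=\one[U\leq a]$ almost surely for all $a\in\mathcal{A}$.
\end{description}
\end{thm}

If every value is an anchor, i) is automatic and iii) is the classical result of
\citet{vytlacil2002} and \citet{hv1999}. The theorem shows that two anchors are
enough for a monotone curve and three for a U-shaped one. The selection rule
$\one[U\leq Z]$, applied to the \emph{true} potential outcomes, then reproduces
the treatment rate and the mean outcome at every instrument value.

For an example, let the instrument values be $0.2$, $0.4$, $0.6$, and $0.8$, and
let \eqref{eq:ends} hold. Give the complier types
$(S(z_1),S(z_2))=(1,1),(0,1),(1,0),(0,0)$ masses $0.1,0.3,0.1,0.1$ and effects
$8,2,0,0$. Then $(\ell_1,\ell_2,\ell_3)=(4,3,0)$. The value $3$ exceeds the effect
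of everyone whose treatment changes between $z_1$ and $z_2$, so it is not a LATE
for any subgroup of them. Now place $2/3$ of the first type and $4/9$ of the second
in $I_1$, the rest of these two types in $I_2$, and the other two types in $I_3$.
This is a propensity index for $w_2>w_1$, and its MTE curve is $(4,3,0)$.

Theorem \ref{thm:main} is an existence result. Neither $U$ nor $w$ is unique or
identified, and both may depend on the outcome studied.\footnote{Some dependence
is unavoidable. An index that worked for every outcome would satisfy
$\Pr[U\in I_j\mid S]=S(z_j)-S(z_{j-1})$, which forces Imbens-Angrist monotonicity.}
The slope of the curve, however, can be read against any fixed $w$, such as the
actual distribution of $Z$. Let $V$ be uniform on $(z_0,z_J]$, and let
$\pi^*\equiv\sum_jw_j\one[V\leq z_j]$ be the treatment propensity that the
standard model assigns to resistance $V$.

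\begin{prop}\label{prop:slope}
If \eqref{eq:ends} holds and $\Var[\pi_w(S)\mid C]>0$, then
\[
\frac{\Cov[\LIV(V),\pi^*]}{\Var[\pi^*]}
=\rho\,\frac{\Cov[\beta,\pi_w(S)\mid C]}{\Var[\pi_w(S)\mid C]},
\]
where
$\rho\equiv1-2\sum_{j<k}w_jw_k\Pr[S(z_j)>S(z_k)\mid C]/\Var[\pi^*]\in(0,1]$.
\end{prop}

Violations thus act like classical measurement error. They attenuate the measured
selection on gains and never reverse its sign. The factor $\rho$ does not involve
outcomes, and the pairwise violation rates in it are of the kind measured in
judicial panels.

\subsection{Interpreting Individual Points of the Curve}

\citet{sigstad2024} argues that monotonicity is plausible between distant
instrument values and doubtful between close ones. This suggests the following
condition, which does not require any anchors.

\begin{defn}[$\delta$-Monotonicity]
$s(z)\geq s(z')$ for all $s\in\mathcal{S}$ whenever $z-z'\geq\delta$.
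\end{defn}

Averages of LIV between instrument values at least $\delta$ apart are then LATEs.
One might expect all finer detail to be lost. It is not.

\begin{thm}\label{thm:local}
(Local representation). Assume $\delta$-monotonicity for some $\delta>0$, and let
$d\equiv\delta+\max_j\Delta_j$. Let $z_0=t_0<\dots<t_m=z_J$ be instrument values
at least $\delta$ apart such that $\LIV$ is monotone on each $(t_{k-1},t_k]$. For
all $g\in\mathcal{G}$ there is a resistance index $U$ with the following
properties.
\begin{description}
\item[i)] $\MTE_U=\LIV$ on each interval $[t_{k-1}+d,\,t_k-d]$. If the $t_k$ are
anchors, then $\MTE_U=\LIV$ on all of $(z_0,z_J]$.
\item[ii)] Almost surely, $C=\{z_0<U\leq z_J\}$, and on this event
\[
S(z)=\one[U\leq z]\quad\text{whenever }|U-z|>7d.
\]
\end{description}
\end{thm}

So $\LIV(u)$ is exactly the average effect for a group of agents who are treated
by every judge above $u+7d$ and by no judge below $u-7d$. The groups for different
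$u$ are disjoint. No bound on effects, on the curvature of $f$, or on the number
of defiers between close judges is needed. I have not optimized the constant $7$.

The exception for turning points cannot be removed. Suppose that
$\ell_j>\max\{\ell_{j-1},\ell_{j+1}\}$. The type that switches into treatment on
$I_{j-1}$, out on $I_j$, and in again on $I_{j+1}$ violates monotonicity for one
adjacent pair only. Yet it fails the condition of Theorem \ref{thm:level}.

\subsection{Using Curves of Any Shape}

When judges differ in skill, $f$ may be jagged, and researchers fit a smooth curve
through it. The next result says which monotone fits are valid. Let $\overline{f}$
and $\underline{f}$ be the least concave majorant and the greatest convex minorant
of $f$ on $[z_0,z_J]$. Their derivatives are the LIV curve ``ironed'' in the sense
of \citet{myerson1981}.

\begin{thm}\label{thm:iron}
(Ironing). Let $\mathcal{S}$ consist of all types satisfying \eqref{eq:ends}.
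\begin{description}
\item[i)] Let $\mu$ be nonincreasing and integrable on $(z_0,z_J)$. For all
$g\in\mathcal{G}$ there is a propensity index with $\MTE_U=\mu$ and
$S(a)=\one[U\leq a]$ for $a\in\{z_0,z_J\}$ if and only if
\[
f(z_0)+\int_{z_0}^u\mu(v)\,dv\leq\overline{f}(u)
\]
for all $u$, with equality at $z_J$. For nondecreasing $\mu$, the same holds with
$\underline{f}$ and the reverse inequality.
\item[ii)] A distribution $H$ is the distribution of $\beta$ given $C$ for some
$g\in\mathcal{G}$ if and only if it is a mean-preserving spread of the
distributions of both $\overline{f}{}'(V)$ and $\underline{f}'(V)$.
\end{description}
\end{thm}

By part i), a concave fit through the two extreme judges yields a true MTE curve
as long as it stays under the upper hull of the judges' mean outcomes. The fit need
not be correctly specified. Part ii) is the sharp identified set for the
distribution of complier effects, given mean outcomes. If $\LIV$ is monotone,
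Theorem \ref{thm:main} shows that Imbens-Angrist monotonicity would not shrink
this set.

\subsection{Extrapolated Curves and Continuous Instruments}

Condition \eqref{eq:ends} can be traded for two inequalities on average effects.

\begin{prop}\label{prop:extra}
Allow all response types, and let $\LIV$ be nonincreasing. For all
$g\in\mathcal{G}$ there is a propensity index with $\MTE_U=\LIV$ on every $I_j$
for which
\[
\E[\beta\mid S(z_j)=0]\leq\ell_j\leq\E[\beta\mid S(z_j)=1].
\]
These inequalities hold for all $j$ if some concave $\hat{f}$ on $[0,1]$ agrees
with $f$ at the instrument values and has $\hat{f}(0)=\E[Y(0)]$ and
$\hat{f}(1)=\E[Y(1)]$.
\end{prop}

The nondecreasing case is symmetric. The endpoint conditions are those under which
extrapolation identifies the average treatment effect \citep{adh2021,sigstad2024}.
A researcher who accepts them for a linear or normal specification has therefore
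also accepted an MTE interpretation of the curve on the support of $Z$.

Finally, the representations remain exact with a continuous instrument.

\begin{prop}\label{prop:cont}
Let $Z$ have support $[\underline{z},\bar{z}]$, let
$f(z)\equiv\E[Y(0)+\beta S(z)]$ be absolutely continuous, and let $\LIV\equiv f'$.
Read $\underline{z}$ and $\bar{z}$ for $z_0$ and $z_J$. Then i) implies iii) in
Theorem \ref{thm:main} for finite $\mathcal{A}$, with a resistance index in place
of a propensity index. Theorem \ref{thm:local} holds with $d=\delta$, its part ii)
holding almost surely for each $z$.
\end{prop}

\section{Conclusions}

Imbens-Angrist monotonicity makes LIV an MTE curve for every outcome at once. For
a given outcome, much less is needed, and the shape of the curve determines how
much. A monotone curve is a true MTE curve under the conditions that justify its
standard averages. If violations are local, its points also describe agents near
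the corresponding margin. Peaks and troughs, in contrast, can be produced by the
violations themselves. My results concern population mean outcomes. I have not
studied inference, or representations that match the full distribution of $(Y,D)$.

\small
\normalsize

\clearpage
\appendix
\section{Proofs}

Fix $g$ and discard the types of probability zero. A \emph{rule} is a function $K$
from types to $[0,1]$. I write $K$ also for the random variable $K(S)$, so each
$S(z)$ is a rule. The \emph{point} of $K$ is $(\E[K],\E[Y(0)+\beta K])$. The point
of $S(z)$ is $(z,f(z))$.

A \emph{chain} on $[a,b]$ is a family of rules $K_u$, nondecreasing in $u$, with
$\E[K_u]=u$. Its \emph{curve} is $G(u)\equiv\E[Y(0)+\beta K_u]$. Each $K_u(s)$ is
Lipschitz in $u$ with constant $1/\Pr[S=s]$. Linear interpolation between two rules
$K\leq K'$ gives a chain whose curve is the chord between their points.

A chain on $[0,1]$ defines the index $U\equiv\inf\{u:K_u(S)\geq\xi\}$, which has
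$\Pr[U\leq u\mid S]=K_u$ and $\MTE_U=G'$. It is a resistance index if every $K_u$
is nondecreasing in $s$. It is a propensity index if every $K_u$ is a nondecreasing
function of $\pi_w$. Here $w$ need not have full support, since a small
perturbation of $w$ preserves all strict comparisons between types. I always extend
a chain from $S(z_0)$ to $S(z_J)$ to $[0,1]$ by interpolating to the constant rules
$0$ and $1$.

The proofs use two lemmas. The first is a form of the classical majorization
theorem \citep{hlp1934}, proved by the construction of \citet{cw1976}.

\begin{lem}\label{lem:lower}
Let $K$ be a chain on $[a,b]$ with curve $G$. Let $F\leq G$ be continuous and
concave, with $F=G$ at $a$ and $b$. Then there is a chain from $K_a$ to $K_b$ with
curve $F$ whose rules lie in the closed convex hull of the rules of $K$.
\end{lem}

\begin{proof}
Let $L_1,L_2,\dots$ be supporting lines of $F$ at the rational points of $(a,b)$.
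The set $\{G>L_1\}$ is a union of disjoint open intervals in $(a,b)$, and $G=L_1$
at their endpoints. On each interval, replace $K$ by the linear interpolation of
its end rules. This gives a chain with curve $\min\{G,L_1\}\geq F$. Repeating the
step gives chains with curves $\min\{G,L_1,\dots,L_n\}$, and these curves converge
to $F$ pointwise. By the Lipschitz bound and the Arzel\`a-Ascoli theorem, a
subsequence of the chains converges. The limit has the stated properties.
\end{proof}

The second lemma finds one weighted vote that does at least as well as every judge.
Its fixed-point step is of the kind used by \citet{bateni2026} to obtain one
single-index predictor that serves many loss functions (see also
\citealp{hty2024}). The additional feature needed here is that the vote can be
confined between the rules
\[
\underline{S}_j\equiv\min_{k\geq j}S(z_k)\qquad\text{and}\qquad
\overline{S}_j\equiv\max_{k\leq j}S(z_k),
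\]
both of which are nondecreasing in $j$. The lemma also holds if $z_0=0$ or $z_J=1$.

\begin{lem}\label{lem:vote}
Let $f$ be concave and let $z_0$ and $z_J$ be anchors. There are a $w$ with full
support and a chain from $S(z_0)$ to $S(z_J)$ with curve $G\geq f$ whose rules are
nondecreasing functions of $\pi_w$. The chain contains rules
$R_0\leq\dots\leq R_J$ with $\underline{S}_j\leq R_j\leq\overline{S}_j$.
\end{lem}

\begin{proof}
Put $\ell_0\equiv\ell_1$, $\ell_{J+1}\equiv\ell_J$, and
$\Lambda_j\equiv[\ell_{j+1},\ell_j]$. For $\lambda\in\Lambda_j$, the line with
slope $\lambda$ through $(z_j,f(z_j))$ lies on or above $f$. The point of a rule
$T$ is on or above this line if and only if
\begin{equation}\label{eq:beat}
\E[(\beta-\lambda)(T-S(z_j))]\geq0.
\end{equation}
For $w$ in the simplex, let $\mathcal{T}_j(w)$ be the set of cutoff rules
$T=\one[\pi_w>t]$, $t\in\mathbb{R}$, with $\underline{S}_j\leq T\leq\overline{S}_j$.
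Let $O_j$ be the set of $w$ such that, for each $\lambda\in\Lambda_j$, some
$T\in\mathcal{T}_j(w)$ satisfies \eqref{eq:beat}. There are finitely many types, so
every cutoff rule for $w$ is a cutoff rule for all nearby weights. Hence $O_j$ is
open in the simplex.

\emph{Step 1. Every $w$ lies in $O_j$ for some $j$ with $w_j>0$.} Suppose not.
Choose $\lambda_j\in\Lambda_j$ for all $j$ so that, whenever $w_j>0$,
\eqref{eq:beat} fails at $\lambda_j$ for every $T\in\mathcal{T}_j(w)$. Then
$\lambda_0\geq\dots\geq\lambda_J$. Let $W_j\equiv\sum_{k\geq j}w_k$. If
$\underline{S}_j=1$ then $\pi_w\geq W_j$, and if $\overline{S}_j=0$ then
$\pi_w\leq W_{j+1}$. So $\one[\pi_w>t]\in\mathcal{T}_j(w)$ for
$W_{j+1}\leq t<W_j$. With
\[
x_j\equiv\int_{W_{j+1}}^{W_j}\bigl(\one[\pi_w>t]-S(z_j)\bigr)\,dt,
\]
we obtain $\sum_j\E[(\beta-\lambda_j)x_j]<0$. But the tail sums satisfy
\[
X_k\equiv\sum_{j\geq k}x_j=\min\{\pi_w,W_k\}-\sum_{j\geq k}w_jS(z_j)\geq0,
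\qquad X_0=0.
\]
Summation by parts gives
$\sum_j(\beta-\lambda_j)x_j=\sum_{k=1}^J(\lambda_{k-1}-\lambda_k)X_k\geq0$, a
contradiction.

\emph{Step 2. Some $w$ with full support lies in every $O_j$.} Let $\phi_j(w)$ be
the distance from $w$ to the complement of $O_j$ in the simplex, or $1$ if that
complement is empty. Then $\phi_j$ is continuous, and positive exactly on $O_j$. By
Brouwer's theorem, some $w^*$ equals the Euclidean projection of $w^*-\phi(w^*)$ on
the simplex. Thus $(v-w^*)\cdot\phi(w^*)\geq0$ for all $v$ in the simplex. Taking
$v$ to be a vertex and using Step 1 gives
$\phi_j(w^*)\geq w^*\cdot\phi(w^*)>0$ for all $j$. So $\bigcap_jO_j$ is nonempty
and open, and it contains a $w$ with full support. Fix this $w$.

\emph{Step 3. The chain.} For $\lambda\in\Lambda_j$, let $T_{j,\lambda}$ be the
largest maximizer of $\E[(\beta-\lambda)T]$ over the finite, totally ordered set
$\mathcal{T}_j(w)$. Every maximizer satisfies \eqref{eq:beat}. By the argument of
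\citet{topkis1978}, $T\equiv T_{j,\lambda}\leq T'\equiv T_{j',\lambda'}$ when
$j\leq j'$ and $\lambda\geq\lambda'$. Indeed, otherwise $T'\leq T$ and $T'\neq T$,
and both rules belong to both $\mathcal{T}_j(w)$ and $\mathcal{T}_{j'}(w)$. Then
$\E[(\beta-\lambda')(T-T')]\geq\E[(\beta-\lambda)(T-T')]\geq0$, contrary to the
choice of $T'$.

Now let $j$ run from $0$ to $J$ and, for each $j$, let $\lambda$ fall through
$\Lambda_j$. This produces a finite nondecreasing sequence of rules. It starts at
$S(z_0)$ and ends at $S(z_J)$, because $\underline{S}_j=\overline{S}_j=S(z_j)$ at an
anchor. Two consecutive rules with the same $j$ are, by continuity, both maximizers
at the $\lambda$ where one replaces the other. The consecutive rules
$T_{j,\ell_{j+1}}$ and $T_{j+1,\ell_{j+1}}$ both have points on or above the line
that coincides with $f$ on $I_{j+1}$. In either case, the two points are on or above
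a common supporting line of $f$. Linear interpolation therefore gives a chain with
$G\geq f$. Take $R_j\equiv T_{j,\ell_j}$.
\end{proof}

\begin{proof}
(Theorem \ref{thm:level}.) \emph{If.} Since
$N^+_\lambda(S)+N^-_\lambda(S)=S(z_J)-S(z_0)$, the condition gives
$S(z_J)-S(z_0)=\one_C$ and $0\leq N^+_\lambda(S)\leq\one_C$. Hence
$\Pr[C]=z_J-z_0$ and $\E[\beta\one_C]=\sum_j\Delta_j\ell_j$. With
$\beta_S\equiv\E[\beta\mid S]$, we also have
\begin{equation}\label{eq:cx}
\sum_j\Delta_j(\ell_j-\lambda)_+=\E[(\beta_S-\lambda)N^+_\lambda(S)]
\leq\E[(\beta_S-\lambda)_+\one_C].
\end{equation}
Form a chain from $0$ to $\one_C$ by adding the complier types one at a time, in
decreasing order of $\beta_S$. If the type being added at $u$ has
$\beta_S=\lambda$, then
\[
G(u)=\E[Y(0)]+\lambda u+\E[(\beta_S-\lambda)_+\one_C].
\]
Let $F$ be the concave function on $[0,z_J-z_0]$ that starts at $\E[Y(0)]$ and
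consists of segments of length $\Delta_j$ and slope $\ell_j$, in decreasing order of
slope. Then
$F(u)\leq\E[Y(0)]+\lambda u+\sum_j\Delta_j(\ell_j-\lambda)_+\leq G(u)$ by
\eqref{eq:cx}, and $F=G$ at both ends. Lemma \ref{lem:lower} gives a chain with
curve $F$. Its increment $q_j\geq0$ over the segment belonging to $I_j$ has
$\E[q_j]=\Delta_j$ and $\E[\beta q_j]=\Delta_j\ell_j$, and $\sum_jq_j=\one_C$. Draw
$U$ uniformly from $I_j$ with probability $q_j(S)$. For non-compliers, draw it
uniformly from $[0,1]\setminus(z_0,z_J]$. Then $U$ is an index and $\MTE_U=\LIV$.

\emph{Only if.} Suppose that the condition fails for $s$ and $\lambda$. Raising
$\lambda$ slightly, assume that it differs from every $\ell_j$. Changing the sign of
the outcomes if necessary, assume that $N^+_\lambda(s)<0$. Write
$e_j\equiv s(z_j)-s(z_{j-1})$. For small $\varepsilon>0$, consider this population.
Type $s$ has mass $\varepsilon$ and effect $\lambda-1$. Always-takers and
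never-takers have masses $z_0-\varepsilon s(z_0)$ and
$1-z_J-\varepsilon(1-s(z_J))$, and effect $\lambda$. The nondecreasing type first
treated at $z_j$, $j\geq1$, has mass $\Delta_j-\varepsilon e_j$ and the effect $b_j$
that solves
\[
(\Delta_j-\varepsilon e_j)(b_j-\lambda)=\Delta_j(\ell_j-\lambda)+\varepsilon e_j.
\]
The masses sum to one, the treatment rates are the $z_j$, and the Wald estimands are
the $\ell_j$. With a suitable constant $Y(0)$, the population is in $\mathcal{G}$.
For small $\varepsilon$, $b_j-\lambda$ has the sign of $\ell_j-\lambda$, so
\[
\E[(\beta-\lambda)_+]=\sum_j\Delta_j(\ell_j-\lambda)_++\varepsilon N^+_\lambda(s)
<\sum_j\Delta_j(\ell_j-\lambda)_+.
\]
By Jensen's inequality, no index can have $\MTE_U=\LIV$.
\end{proof}

\begin{proof}
(Theorem \ref{thm:main}.) Clearly iii) implies ii).

\emph{ii) implies i).} Suppose that $\LIV$ is not monotone between two consecutive
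anchors. Then there are intervals $I_i,I_j,I_k$ between them, with $i<j<k$, such
that $\ell_j$ is strictly above both $\ell_i$ and $\ell_k$ or strictly below both.
The type that switches in on $I_i$, out on $I_j$, and in on $I_k$ belongs to
$\mathcal{S}$. For $\lambda$ strictly separating $\ell_j$ from $\ell_i$ and
$\ell_k$, it has $N^+_\lambda=-1$ or $N^-_\lambda=-1$. So ii) fails by Theorem
\ref{thm:level}.

\emph{i) implies iii).} Let $a<b$ be consecutive anchors. Changing the sign of the
outcomes if necessary, assume that $f$ is concave on $[a,b]$. Apply Lemma
\ref{lem:vote} to the instrument values in $[a,b]$, and then Lemma \ref{lem:lower}
with $F=f$. This gives a chain from $S(a)$ to $S(b)$ with curve $f$. Its rules are
nondecreasing functions of $\pi_{w^{ab}}$, where $w^{ab}$ has full support on those
values. Concatenating these chains gives an index with $\MTE_U=\LIV$ that agrees
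with every anchor.

Let $w$ be the average of the $w^{ab}$. A rule in the piece for $[a,b]$ equals one
on the types with $s(a)=1$ and zero on the types with $s(b)=0$. Since $a$ and $b$
are anchors, the first group is pointwise above the remaining types, which are in
turn pointwise above the second group. So $\pi_w$ orders the three groups strictly.
The remaining types all agree outside $(a,b)$, so on them $\pi_w$ is an increasing
affine function of $\pi_{w^{ab}}$. Hence every rule is a nondecreasing function of
$\pi_w$.
\end{proof}

\begin{proof}
(Theorem \ref{thm:local}.) I construct a chain from $S(a)$ to $S(b)$ for each piece
$[a,b]=[t_{k-1},t_k]$ and concatenate. As before, assume that $f$ is concave on the
piece. If the $t_k$ are anchors, keep all instrument values in $[a,b]$. Otherwise,
keep only $a$, $b$, and the values in $[a+\delta,b-\delta]$. Either way, $a$ and $b$
are anchors among the kept values. Let $F$ interpolate $f$ linearly between the kept
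values. Then $F$ is concave and equals $f$ on $[a+d,b-d]$, and on all of $[a,b]$ in
the anchor case. Apply Lemma \ref{lem:vote} to the kept values to get a chain $K$
with curve $G\geq F$. Write $R(y)$ for the rule $R_j$ attached to the kept value
$y$. The bounds on $R_j$ and $\delta$-monotonicity imply that, for every instrument
value $z$, kept or not,
\begin{equation}\label{eq:near}
S(z)\leq R(y)\ \text{ if }z\leq y-\delta,\qquad
R(y)\leq S(z)\ \text{ if }z\geq y+\delta.
\end{equation}
Applying Lemma \ref{lem:lower} directly could move agents far from their margins. I
first modify $K$ so that its curve touches $F$ at closely spaced points.

\emph{Step 1. A grid.} Let $y_0\equiv a$. Let $y_{i+1}$ be the smallest instrument
value that is at least $y_i+\delta$, provided that this value is at most $b-\delta$.
Otherwise set $y_{i+1}\equiv b$ and $N\equiv i+1$, and stop. All $y_i$ are kept
values, and all gaps are at least $\delta$. The last gap is at most $d+\delta$, and
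the others are at most $d$.

\emph{Step 2. Contact points.} For even $i\leq N-2$, call the part of $K$ from
$R(y_i)$ to $R(y_{i+2})$ a window. By \eqref{eq:near},
$R(y_i)\leq S(y_{i+1})\leq R(y_{i+2})$. Let $K^0$ interpolate these three rules
linearly. Its curve equals $F$ at $y_{i+1}$. For $\theta\in[0,1]$, the family
$\theta K+(1-\theta)K^0$ is a chain on the window with the same end rules. Let
$G^\theta$ be its curve. The minimum of $G^\theta-F$ over the window is continuous
in $\theta$, nonpositive at $\theta=0$, and nonnegative at $\theta=1$. Choose
$\theta$ so that it is zero, and use that chain on the window.

After this is done in every window, the curve is still at least $F$. It touches $F$
at $a$, at $b$, and somewhere in each window. If $N$ is odd, regard the part from
$R(y_{N-1})$ to $R(y_N)=S(b)$ as a last window, with contact point $b$.

\emph{Step 3. Lowering.} Apply Lemma \ref{lem:lower} between each two consecutive
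chosen contact points. This gives a chain $K^*$ from $S(a)$ to $S(b)$ with curve
$F$, which proves i). Its rules are limits of convex combinations of rules that are
nondecreasing in $s$, so the resulting index is a resistance index.

\emph{Step 4. Locality.} Consecutive contact points lie in the same window or in
adjacent ones. So for each $u$ there are $i\leq i'\leq i+4$ with
$R(y_i)\leq K^*_u\leq R(y_{i'})$. Put $y_{-1}\equiv a$ and $y_{N+1}\equiv b$. Taking
expectations and using \eqref{eq:near} gives $y_{i-1}\leq u\leq y_{i'+1}$. Hence
$u-y_i$ and $y_{i'}-u$ are at most $5d+\delta\leq7d-\delta$. Using \eqref{eq:near}
again,
\begin{equation}\label{eq:loc}
S(z)\leq K^*_u\ \text{ if }z\leq u-7d,\qquad
K^*_u\leq S(z)\ \text{ if }z\geq u+7d.
\end{equation}
After concatenation, this holds for all $u\in[z_0,z_J]$. Also $K^*_{z_0}=S(z_0)$ and
$K^*_{z_J}=S(z_J)$, so $C=\{z_0<U\leq z_J\}$. If $z+7d<U\leq z_J$, then
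\eqref{eq:loc} at $u=z+7d$ gives $S(z)=0$ almost surely. If $z_0<U<z-7d$, then
\eqref{eq:loc} at $u=z-7d$ gives $S(z)=1$ almost surely. This proves ii).
\end{proof}

\begin{proof}
(Theorem \ref{thm:iron}.) \emph{Part i).} Let $F(u)\equiv f(z_0)+\int_{z_0}^u\mu$.
If $F\leq\overline{f}$ with equality at $z_J$, apply Lemma \ref{lem:vote} to the
instrument values where $f=\overline{f}$. This gives a chain with curve at least
$\overline{f}$, and Lemma \ref{lem:lower} lowers the curve to $F$.

Conversely, take the population that satisfies Imbens-Angrist monotonicity and in
which the type first treated at $z_j$ has effect $\ell_j$. With a suitable constant
$Y(0)$, it is in $\mathcal{G}$. For $u\in[z_0,z_J]$, the rule $\Pr[U\leq u\mid S]$
is nondecreasing in $s$ and lies between $S(z_0)$ and $S(z_J)$. The types are
totally ordered, so this rule is a convex combination of the $S(z_j)$. Its point
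$(u,F(u))$ is therefore on or below $\overline{f}$, with equality at $z_J$. For
nondecreasing $\mu$, change the sign of the outcomes.

\emph{Part ii).} Necessity follows from Jensen's inequality and part i), applied to
$\overline{f}{}'$ and $\underline{f}'$. For sufficiency, let $Q$ be the quantile
function of $H$, and let $c_j\equiv(z_j-z_0)/(z_J-z_0)$. A mean-preserving spread
lowers the lower partial integrals of a quantile function and raises the upper ones.
Since $\underline{f}\leq f\leq\overline{f}$,
\[
\int_0^{c_j}Q\leq\frac{f(z_j)-f(z_0)}{z_J-z_0}\leq\int_{1-c_j}^1Q.
\]
By continuity, the middle term equals $\int_{r_j}^{r_j+c_j}Q$ for some
$r_j\in[0,1-c_j]$. Give each complier a uniform draw $\eta$ from $(0,1)$, the effect
$Q(\eta)$, and the type $S(z_j)=\one[r_j<\eta\leq r_j+c_j]$. Add always-takers and
never-takers with masses $z_0$ and $1-z_J$ and zero effects, and set $Y(0)=f(z_0)$.
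This population is in $\mathcal{G}$.
\end{proof}

\begin{proof}
(Proposition \ref{prop:slope}.) By \eqref{eq:ends},
$\E[S(z_j)\mid C]=\Pr[V\leq z_j]$ and
$\E[\beta S(z_j)\mid C]=\E[\LIV(V)\one[V\leq z_j]]$ for all $j$, including $j=J$. So
the two covariances are equal, and $\E[\pi_w(S)\mid C]=\E[\pi^*]$. For $j<k$,
\[
\E[S(z_j)S(z_k)\mid C]=\Pr[V\leq z_j]-\Pr[S(z_j)>S(z_k)\mid C].
\]
Expanding the squares gives $\Var[\pi_w(S)\mid C]=\rho\Var[\pi^*]$.
\end{proof}

\begin{proof}
(Proposition \ref{prop:extra}.) Add the instrument values $0$ and $1$, with
$S(0)\equiv0$ and $S(1)\equiv1$. They are anchors, and their mean outcomes are
$\E[Y(0)]$ and $\E[Y(1)]$. The two inequalities say exactly that the line coinciding
with $f$ on $I_j$ passes on or above the two new points. By concavity, it passes on
or above all the old points too. So the least concave majorant of the extended $f$
equals $f$ on $I_j$. As in Theorem \ref{thm:iron}, Lemmas \ref{lem:vote} and
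\ref{lem:lower} give a propensity index whose MTE curve is the derivative of this
majorant. Removing the weights on $0$ and $1$ changes $\pi_w$ only by an increasing
affine map. Finally, if $\hat{f}$ exists, the extended $f$ is concave, so the line
passes on or above both new points for every $j$.
\end{proof}

\begin{proof}
(Proposition \ref{prop:cont}.) Apply the finite constructions to a sequence of grids
that contain the anchors or the $t_k$ and whose mesh tends to zero. This gives
chains $K^n$ on $[0,1]$. Extend each rule to all types by letting $K^n_u(s)$ be the
maximum of $K^n_u(s')$ over the grid types $s'\leq s$ of positive probability, or
zero if there are none. The extension is nondecreasing in $s$ and $u$.

Let $\nu$ be a probability measure that charges every rational in $[0,1]$ and
nothing else. The functions $(s,u)\mapsto K^n_u(s)$ are bounded in $L^2$ of the
product of the law of $S$ and $\nu$. By weak compactness and Mazur's lemma, there
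are convex combinations of $\{K^{n'}:n'\geq n\}$ that converge almost surely for
every rational $u$ as $n\to\infty$. Let $K_u(s)$ be their limit superior. It is
nondecreasing in $s$ and $u$, and $\E[K_u]=u$. Hence
\[
U\equiv\inf\{u\in\mathbb{Q}\cap[0,1]:K_u(S)\geq\xi\},\qquad\inf\emptyset\equiv1,
\]
is a resistance index with $\Pr[U\leq u\mid S]=K_u$ for rational $u$.

Let $u$ be a rational in the interior of an interval on which $\MTE_U=\LIV$ is
claimed. The curve of $K^n$ at $u$ converges to $f(u)$. By dominated convergence,
$\E[Y(0)+\beta\one[U\leq u]]=f(u)$. This extends to the whole interval by
continuity, and differentiation gives $\MTE_U=\LIV$ there.

At an anchor or a $t_k$, say $a$, we have $K^n_u\leq S(a)\leq K^n_{u'}$ for
$u<a<u'$. This passes to the limit and gives $S(a)=\one[U\leq a]$. Finally,
\eqref{eq:near}, and hence \eqref{eq:loc}, also holds for $z$ off the grid. It passes
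to the limit for rational $u\in[\underline{z},\bar{z}]$ with $|u-z|>7\delta$, which
gives part ii) of Theorem \ref{thm:local}.
\end{proof}

\end{document}
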